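# Universal Prediction of Noisy Selected Bits: The Optimal Factor Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattimore, Hutter and Gavane proved that normalised Solomonoff induction eventually predicts the bits selected by a computable rule, provided that the rule is never wrong. We remove this hypothesis. Take any sequence, any partial recursive probabilistic rule $f$, and any bounded computable proper loss. If $f$ suffers loss $L$, with each failure to halt charged as a full loss, then Solomonoff's predictor suffers at most $(2+\delta)L+O_\delta(K(f))$ on the bits that $f$ selects. Corresponding bounds hold for the zero-one and logarithmic losses. The factor 2 cannot be lowered for any universal machine. More generally, we determine the exact worst-case average of every continuous score on recursively selected bits. It is given by a formula about finite binary words and does not depend on the machine.

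## 1 Introduction

A sequence predictor reads $\omega_1\cdots\omega_{n-1}$ and assigns a probability to $\omega_n$. Solomonoff's predictor $\mathbf M_{norm}$ [Sol64] takes this probability from the universal semimeasure $\mathbf M$, rescaled so that the two possible bits have total probability one. For every computable measure $\mu$ and every sequence it satisfies

$$\sum_{k\le n}\ln\frac1{\mathbf M_{norm}(\omega_k|\omega_{<k})}\le\sum_{k\le n}\ln\frac1{\mu(\omega_k|\omega_{<k})}+K(\mu)\ln2+O(1).\tag{1}$$

Both sums run over all positions. In online classification, inputs alternate with labels and only the labels matter. Equation (1) is then of little use, since a gain on the inputs may hide a loss on the labels.

Lattimore, Hutter and Gavane [LHG11, Theorems 10 and 11] considered a computable rule $f$ that either predicts the next bit or abstains. They proved that if $f$ halts on all prefixes of $\omega$ and is never wrong, then the errors $e_n=1-\mathbf M_{norm}(\omega_n|\omega_{<n})$ tend to zero along the selected positions.

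Bauwens and Kuznetsov [BK26] made this quantitative. For a decidable pattern with a $k$-bit program they proved $\sum e_n^\gamma=O(k^{2\gamma}2^{\gamma k})$ for $\gamma>1$, and $\sum_{n\le N}e_n=O(k^22^k\log^2N\log^2\log N)$. They obtained bounds polynomial in $k$ for time-bounded classifiers. Adapting an argument of Andreev and Kumok [AK14], they also showed that $\sum_{n\le N}e_n$ can be $\Omega(\log N/\log\log N)$ for infinitely many $N$.

These guarantees require a flawless pattern. In the sequence

$$00\ 11\ 11\ \mathbf{01}\ 00\ 11\ 00\ 00\ 11\ \mathbf{10}\ 11\ 00\ 00\ 11\ \cdots\tag{2}$$

the second bit of a pair usually repeats the first. If the exceptions never stop, then none of the theorems above applies to the copying rule, however rare the exceptions are. Kusum [Kus26] obtains guarantees for imperfect rules, but for a different predictor, which has access to a reflective oracle.

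We show that ordinary Solomonoff induction tolerates arbitrary exceptions. On the bits selected by any rule, it loses at most twice as much as the rule, up to lower-order terms. Nothing is assumed about the sequence, and the rule may be probabilistic and partial. In view of (1), one might expect the true factor to be 1. We prove that it is exactly 2 for every universal machine, even for the logarithmic loss.

Both results come from one description of the worst case. On selected bits, $\mathbf M_{norm}$ behaves like a predictor that counts frequencies in a finite word, with each letter scored at the least favourable moment at or after its arrival.

## 2 Notation and Definitions

Background, and the standard facts quoted here, can be found in [LV08].

**Strings.** Let $\mathcal B=\{0,1\}$ and $\neg b=1-b$. The empty string is $\epsilon$, the length of $x$ is $|x|$, and $x\sqsubseteq y$ means that $x$ is a prefix of $y$. We write $x_{1:n}=x_1\cdots x_n$ and $x_{<n}=x_{1:n-1}$. A *forecast* is a number $p\in[0,1]$, read as the probability of a one. We put $p[1]=p$ and $p[0]=1-p$.

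**Complexity.** A real function is *enumerable* if it can be computably approximated from below. A *semimeasure* is a function $\nu:\mathcal B^*\to[0,1]$ with $\nu(x)\ge\nu(x0)+\nu(x1)$. Prefix complexity is denoted by $K$. The complexity of a function or a recursive set is the least complexity of an index for it.

**Definition 1 (Solomonoff's predictor).** Throughout, $\mathbf M$ is an arbitrary enumerable semimeasure that dominates every enumerable semimeasure up to a constant factor. We put

$$\mathbf M_{norm}(b|x):=\frac{\mathbf M(xb)}{\mathbf M(x0)+\mathbf M(x1)},\qquad q_n:=\mathbf M_{norm}(1|\omega_{<n}).$$

This includes the semimeasure of every universal monotone machine. We use three standard facts. First, $\mathbf M$ is positive. Second, it is the limit of a computable nondecreasing sequence of rational-valued semimeasures $\mathbf M_t$. Third, $\nu\le2^{K(\nu)+O(1)}\mathbf M$ for every enumerable semimeasure $\nu$.

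**Lemma 2.** *Let $\phi:\mathcal B^*\to[0,\infty)$ be enumerable, with $\sum_{x\in A}\phi(x)\le1$ for every finite prefix-free $A$. Then $\phi\le2^{K(\phi)+O(1)}\mathbf M$.*

*Proof.* Let $\nu(y)$ be the supremum of $\sum_{x\in A}\phi(x)$ over finite prefix-free sets $A$ of extensions of $y$. Then $\nu$ is a semimeasure, it is enumerable uniformly in $\phi$, and $\nu\ge\phi$. ∎

**Rules and losses.**

**Definition 3 (Rules).** A *rule* is a partial recursive function $f:\mathcal B^*\to(\mathbb Q\cap[0,1])\cup\{\bot\}$, where $\bot$ means abstention. Given $\omega$, let $I_n$ be the set of $k\le n$ for which $f(\omega_{<k})$ is a number. Let $D_n$ be the number of $k\le n$ for which it is undefined.

**Definition 4 (Losses).** A *loss* is a function $\ell:\mathcal B\times[0,1]\to[0,\infty]$. With the convention $0\cdot\infty=0$, put

$$B(a_0,a_1):=\inf_p\big(a_0\ell(0,p)+a_1\ell(1,p)\big)\qquad(a_0,a_1\ge0).$$

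The loss is *proper* if $p=a_1/(a_0+a_1)$ attains the infimum whenever $a_0+a_1>0$. The cumulative losses of Solomonoff's predictor and of the rule are

$$L_n^{\mathbf M}:=\sum_{k\in I_n}\ell(\omega_k,q_k),\qquad L_n^f:=D_n+\sum_{k\in I_n}\ell(\omega_k,f(\omega_{<k})).$$

The square loss $(b-p)^2$ and the logarithmic loss $\ln(1/p[b])$ are proper. The *zero-one loss* is $1$ if $p[b]\le\frac12$ and $0$ otherwise, so ties count as mistakes.

**Definition 5 (Value).** For a word $u\in\mathcal B^m$, let $\bar u_k:=(u_1+\dots+u_k)/k$. The *value* of a function $h$ on $\mathcal B\times[0,1]$ is

$$V(h):=\sup_{m\ge1}\ \max_{u\in\mathcal B^m}\ \frac1m\sum_{j=1}^m\ \max_{j\le k\le m}h(u_j,\bar u_k).$$

For constants $a$ and $\eta>0$ we have $V(a+\eta h)=a+\eta V(h)$. We will often use the inequality

$$\ln(1+z)\ge z-z^2\qquad(z\ge-\tfrac12).\tag{3}$$

## 3 $\mathbf M_{norm}$ Predicts Selected Bits Within a Factor of Two

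We begin with the main result.

**Theorem 6.** *Let $\ell$ be a computable (hence continuous) proper loss with values in $[0,1]$, or the zero-one loss. There is a constant $c$, depending only on $\mathbf M$ and $\ell$, such that for every rule $f$, every $\omega\in\mathcal B^\infty$, every $n$ and every rational $\delta\in(0,1]$,*

$$L_n^{\mathbf M}\le(2+\delta)L_n^f+\frac{10}\delta\big(K(f)+K(\delta)+c\big).$$

*Consequently, with $\kappa=K(f)+\log_2\log_2(L_n^f+4)$,*

$$L_n^{\mathbf M}\le2L_n^f+O\Big(\sqrt{\kappa L_n^f}+\kappa\Big).$$

For example, suppose a prefix of (2) contains $L$ exceptions. Guessing the second bit of each pair with $\mathbf M_{norm}$ then produces at most $2L+o(L)+O(1)$ mistakes, however long the prefix is.

The setting of [LHG11, Theorems 10 and 11] is the special case $L_n^f=0$. There the square loss with $\delta=1$ gives $\sum e_n^2\le10K(f)+O(1)$ over the selected positions. This implies both theorems, and it replaces the exponential dependence on the pattern in [BK26] by a linear one.

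The proof bets against $\mathbf M$ on the selected bits and copies it elsewhere. With a reflective oracle such a bet is itself a hypothesis in the mixture [Kus26]. Here it is not, since the forecasts $q_n$ are not enumerable. Like the strategies of [BK26], we must respond to the approximations $\mathbf M_t$. We let every string use the stage $t$ that is best for it, and $V$ measures what this freedom costs.

**Lemma 7.** *For each $x\in\mathcal B^*$ let $g_x:\mathcal B\times[0,1]\to[0,\infty]$ satisfy $V(g_x)\le1$. Let $G(x;r)$ be a real function, defined for all $n$, $x\in\mathcal B^n$ and $r\in(0,1)^n$, such that*

$$0\le G(x;r)\le\prod_{k=1}^ng_{x_{<k}}(x_k,r_k).$$

*Suppose that $G$ is lower semicontinuous in $r$ and that its restriction to rational $r$ is enumerable, with complexity $K(G)$. Then for all $\omega$ and $n$,*

$$G(\omega_{1:n};q_1,\dots,q_n)\le2^{K(G)+O(1)},$$

*where the constant depends only on $\mathbf M$.*

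*Proof.* Call a stage $t$ *valid* for $x$ if $\mathbf M_t(yb)>0$ for all proper prefixes $y$ of $x$ and both bits $b$. All large stages are valid for $x$. Put $q^t(y):=\mathbf M_t(y1)/(\mathbf M_t(y0)+\mathbf M_t(y1))$, and for $x\in\mathcal B^n$ let

$$\phi(x):=\sup_{t\text{ valid for }x}\mathbf M_t(x)\,G\big(x;q^t(x_{<1}),\dots,q^t(x_{<n})\big).$$

This function is enumerable, with $K(\phi)\le K(G)+O(1)$. Lower semicontinuity gives

$$\phi(\omega_{1:n})\ge\mathbf M(\omega_{1:n})\,G(\omega_{1:n};q_1,\dots,q_n).$$

By Lemma 2, it suffices to show that $\phi$ sums to at most one on each finite prefix-free set $A$.

Fix $A$ and a valid stage $t(x)$ for each $x\in A$. For $y\sqsubseteq x\in A$ put

$$w(x,y):=\mathbf M_{t(x)}(x)\prod_{|y|<k\le|x|}g_{x_{<k}}\big(x_k,q^{t(x)}(x_{<k})\big).$$

We claim that for all strings $y$ and stages $T$,

$$\sum_{x\in A:\ y\sqsubseteq x,\ t(x)\le T}w(x,y)\le\mathbf M_T(y).\tag{4}$$

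Since the stages $t(x)$ are arbitrary, the case $y=\epsilon$ with $T$ large proves the lemma.

We use downward induction on $|y|$. The claim is immediate if $y\in A$ or the sum is empty. Otherwise list the strings in the sum as $x^1,\dots,x^s$, with stages $t_1\le\dots\le t_s$. Let $b_i$ be the bit that follows $y$ in $x^i$, and let $w_i:=w(x^i,yb_i)$. The induction hypothesis for $yb_i$ and $t_i$ gives

$$\sum_{i'\le i:\ b_{i'}=b_i}w_{i'}\le\mathbf M_{t_i}(yb_i).\tag{5}$$

Choose a positive integer $R$ such that all the numbers $R\,\mathbf M_{t_i}(yb)$ are integers. They are nondecreasing in $i$. So there are a word $u\in\mathcal B^m$ and lengths $k_1\le\dots\le k_s=m$ such that $u_{1:k_i}$ contains each bit $b$ exactly $R\,\mathbf M_{t_i}(yb)$ times. In particular, $\bar u_{k_i}=q^{t_i}(y)$ and $m/R\le\mathbf M_T(y)$.

Regard each position of $u$ as a bin of size $1/R$. For $i=1,\dots,s$ in turn, pour the mass $w_i$ into the earliest unfilled bins whose letter is $b_i$. By (5), all of $w_i$ lands in positions $j\le k_i$. Hence the left side of (4) is

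$$\sum_iw_i\,g_y(b_i,\bar u_{k_i})\le\frac1R\sum_{j=1}^m\max_{j\le k\le m}g_y(u_j,\bar u_k)\le\frac mRV(g_y)\le\mathbf M_T(y).\qquad∎$$

The factor 2 enters through the next lemma. Its telescoping step is the "be the leader" argument of online learning [KV05], used once for each letter.

**Lemma 8.** *Let $\ell$ be a finite proper loss. Then $\ell(1,\cdot)$ is nonincreasing, $\ell(0,\cdot)$ is nondecreasing, and for all $u\in\mathcal B^m$ and $p\in[0,1]$,*

$$\sum_{j=1}^m\max_{j\le k\le m}\ell(u_j,\bar u_k)\le2\sum_{j=1}^m\ell(u_j,p).$$

*Proof.* For $r<r'$ put $\Delta_b=\ell(b,r')-\ell(b,r)$. Properness gives

$$r'\Delta_1+(1-r')\Delta_0\le0\le r\Delta_1+(1-r)\Delta_0.$$

So the affine function $z\mapsto z\Delta_1+(1-z)\Delta_0$ is nonincreasing, and $\Delta_1\le0\le\Delta_0$.

Let $u$ contain $a_0$ zeros and $a_1$ ones. If $u_j$ is the $s$th one and $k\ge j$, then $\bar u_k\ge r:=s/(s+a_0)$. Therefore

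$$\ell(1,\bar u_k)\le\ell(1,r)\le B(a_0,s)-B(a_0,s-1),$$

because $r$ attains the infimum defining $B(a_0,s)$ and is a candidate for $B(a_0,s-1)$. Summing over $s$, the ones contribute at most $B(a_0,a_1)$. By symmetry, so do the zeros. Finally, $B(a_0,a_1)\le\sum_j\ell(u_j,p)$. ∎

*Proof of Theorem 6.* Put $\eta=\delta/10$. We first choose a lower semicontinuous $\ell^*$ with $\ell\le\ell^*\le1$, and a number $\lambda\le2+\eta$, such that for every $p$,

$$V\big((b,r)\mapsto\ell^*(b,r)-\lambda\ell(b,p)\big)\le0.\tag{6}$$

For a proper loss, Lemma 8 allows $\ell^*=\ell$ and $\lambda=2$.

For the zero-one loss, let $\ell^*(b,r)$ be the indicator of $r[b]<(1+\eta)r[\neg b]$, and let $\lambda=2+\eta$. In a word with letter counts $a_0,a_1$, the $s$th occurrence of $b$ can have $\ell^*=1$ at its own or a later position only if $s<(1+\eta)a_{\neg b}$. So the commoner letter contributes at most $(1+\eta)\min(a_0,a_1)$, and the other at most $\min(a_0,a_1)$. Every fixed $p$ has loss at least $\min(a_0,a_1)$ on the word. This proves (6).

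We now use a product of linear bets, as in [CMS07]:

$$g_x(b,r):=\begin{cases}1+\eta\ell^*(b,r)-\eta\lambda\,\ell(b,f(x))&\text{if }f(x)\text{ is a number},\\1&\text{if }f(x)=\bot,\\1-\eta\lambda&\text{if }f(x)\text{ is undefined}.\end{cases}$$

These functions are positive and lower semicontinuous, and $V(g_x)\le1$ by (6). They are enumerable at rational $r$, because we may start from $1-\eta\lambda$ and raise the value if $f(x)$ halts. Lemma 7 therefore applies to their product $G$, and $K(G)\le K(f)+K(\delta)+O(1)$.

Along $\omega$, the $k$th factor has the form $1+\eta(\alpha_k-\lambda\beta_k)$ with $\alpha_k,\beta_k\in[0,1]$. Here $\sum_{k\le n}\alpha_k\ge L_n^{\mathbf M}$ and $\sum_{k\le n}\beta_k=L_n^f$. Since $(\alpha_k-\lambda\beta_k)^2\le\alpha_k+5\beta_k$, inequality (3) and Lemma 7 give

$$\eta\big((1-\eta)L_n^{\mathbf M}-(2+6\eta)L_n^f\big)\le\big(K(f)+K(\delta)+c\big)\ln2.$$

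The first bound follows, as $(2+6\eta)/(1-\eta)\le2+10\eta$ and $\ln2\le1-\eta$.

For the second, take $\delta=2^{-j}$ within a factor of two of $\min\{1,(\kappa/L_n^f)^{1/2}\}$. Then $K(\delta)=O(\log(j+2))=O(\kappa)$. ∎

The logarithmic loss needs separate treatment. By the lower bound of [BK26] it can be unbounded even when $L_n^f=0$, so a term that grows with time is unavoidable. We say that a set $S\subseteq\mathcal B^*$ *selects* position $k$ if $\omega_{<k}\in S$.

**Theorem 9.** *Let $\ell$ be the logarithmic loss, $f$ a total rule, and $S=\{x:f(x)\ne\bot\}$. For all $\omega$, all $n$, all $N\ge\max\{|I_n|,16\}$ and all rational $\delta\in(0,1]$,*

$$L_n^{\mathbf M}\le(2+\delta)\big(L_n^f+K(f)\ln2\big)+\frac{c\ln N}\delta\big(K(S)+K(\delta)+\ln\ln\ln N\big),$$

*where $c$ depends only on $\mathbf M$.*

In online classification the selection $S$ is fixed. Since $1-p\le\ln(1/p)$, a correct deterministic classifier $f$ then gives total error $O(K(f)+\ln N\ln\ln\ln N)$ on the first $N$ labels. No bound on its running time is needed.

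**Lemma 10.** *There is an absolute integer $C$ with the following property. Let $N\ge16$ and $\delta\in(0,1]$, and put*

$$\gamma=\frac{\delta}{C\log_2N},\qquad\eta=\frac{\gamma}{1+(2+\delta)\gamma},\qquad\sigma=(2+\delta)\eta.$$

*If $p_0,p_1>0$ and $p_0+p_1\le1$, then $g(b,r)=p_b^\sigma\,r[b]^{-\eta}$ satisfies $V(g)\le1+1/N$.*

*Proof.* Fix $u\in\mathcal B^m$ with letter frequencies $\pi_0,\pi_1$. If one of them is zero, the average in Definition 5 is at most one. Otherwise draw $b$ with probability $\pi_b$, draw $v$ independently and uniformly from $(0,1)$, and put

$$X=\ln(\pi_b+\pi_{\neg b}/v),\qquad Y=\ln(1/\pi_b),\qquad Z=X-(1+\delta)Y.$$

Both $X$ and $Y$ are nonnegative.

From the $s$th occurrence of a letter $b$ onwards, $1/\bar u_k[b]\le1+m\pi_{\neg b}/s$. This bound decreases in $s$, so the sum over $s$ is at most the corresponding integral. The average in Definition 5 is therefore at most

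$$\sum_b\pi_b\,p_b^\sigma\int_0^1\Big(1+\frac{\pi_{\neg b}}{\pi_bv}\Big)^\eta dv=\mathbb E\big[(p_b/\pi_b)^\sigma e^{\eta Z}\big]\le\big(\mathbb E\,e^{\gamma Z}\big)^{1-\sigma}.$$

The last step is Hölder's inequality, using $\mathbb E[p_b/\pi_b]\le1$ and $\eta/(1-\sigma)=\gamma$.

Let $H=\mathbb EY$. Then $H\ge\sum_b\pi_b(1-\pi_b)=2\pi_0\pi_1$. For $t>0$,

$$\mathbb P(X>t)=\sum_b\frac{\pi_0\pi_1}{e^t-\pi_b}\le\frac H{e^t-1}.$$

Since $\int_0^\infty dt/(e^t-a)=a^{-1}\ln\frac1{1-a}$, the equality gives $\mathbb EX=H$. The inequality gives $\mathbb E[X^2e^{X/2}]\le c_1H$, where

$$c_1=\int_0^\infty\frac{(2t+t^2/2)e^{t/2}}{e^t-1}\,dt<\infty.$$

At most one $\pi_b$ is below $1/N$, and $a\ln^2a$ increases on $(0,1/16]$. Hence $\mathbb EY^2\le H\ln N+(\ln N)^2/N$.

Take $C\ge2+c_1/2$, so that $\gamma\le\frac12$. Since $-2Y\le Z\le X$, Taylor's formula gives

$$e^{\gamma Z}\le1+\gamma Z+\tfrac12\gamma^2\big(X^2e^{X/2}+4Y^2\big).$$

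Taking expectations,

$$\mathbb E\,e^{\gamma Z}\le1-\gamma\delta H+\gamma^2\big(\tfrac12c_1+2\ln N\big)H+\frac{2\gamma^2(\ln N)^2}N\le1+\frac1N.\qquad∎$$

*Proof of Theorem 9.* By changing $c$ we may assume that $N=2^{2^j}$. Let $f_1,f_2,\dots$ enumerate all rules, and define

$$\rho(x):=\sum_e2^{-K(e)}\prod_{k\le|x|:\ x_{<k}\in S}f_e(x_{<k})[x_k],$$

where a factor is zero unless $f_e(x_{<k})$ is a number. This is an online semimeasure in the sense of [CSVV08]. It is positive and enumerable given $S$, and $\rho(\epsilon)\le1$. For $x\in S$ we have $\rho(x0)+\rho(x1)\le\rho(x)$, and for $x\notin S$ we have $\rho(xb)=\rho(x)$.

Take $\eta$ and $\sigma$ from Lemma 10. Let $g_x=1$ for $x\notin S$, and otherwise let

$$g_x(b,r):=\frac{(\rho(xb)/\rho(x))^\sigma\,r[b]^{-\eta}}{1+1/N}.$$

Then $V(g_x)\le1$. The ratios of $\rho$ telescope, so the product of the $g_x$ along a string is at least

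$$G(x;r):=\rho(x)^\sigma\prod_{k\le|x|:\ x_{<k}\in S}\frac{r_k[x_k]^{-\eta}}{1+1/N}.$$

This function is continuous in $r$ and enumerable, with $K(G)\le K(S)+K(\delta)+K(j)+O(1)$. Since $(1+1/N)^{|I_n|}\le e$, Lemma 7 gives

$$\eta L_n^{\mathbf M}\le\sigma\ln\frac1{\rho(\omega_{1:n})}+K(G)\ln2+O(1).$$

By the definition of $\rho$, we have $\ln(1/\rho(\omega_{1:n}))\le L_n^f+K(f)\ln2$. Now divide by $\eta$, and use $\sigma/\eta=2+\delta$, $1/\eta=O(\delta^{-1}\ln N)$ and $K(j)=O(\ln\ln\ln N)$. ∎

Lemma 7 also applies to scores that are not losses.

**Theorem 11.** *Let $h:\mathcal B\times[0,1]\to\mathbb R$ be continuous. If a recursive set $S$ selects infinitely many positions $n_1<n_2<\cdots$ of $\omega$, then*

$$\limsup_{N\to\infty}\frac1N\sum_{i=1}^Nh(\omega_{n_i},q_{n_i})\le V(h).$$

*Proof.* Both sides are 1-Lipschitz in $h$ for the supremum norm. So we may assume that $h(0,\cdot)$ and $h(1,\cdot)$ are polynomials with rational coefficients.

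Take a rational $v>V(h)$, a number $A>\sup|h-v|$, and a rational $\eta\in(0,1/(2A))$. Put $g_x=1+\eta(h-v)$ for $x\in S$ and $g_x=1$ otherwise. Lemma 7 and (3) give

$$\eta\sum_{i\le N}\big(h(\omega_{n_i},q_{n_i})-v\big)\le N\eta^2A^2+O(1),$$

with a constant independent of $N$. Divide by $\eta N$. Then let $N\to\infty$, $\eta\to0$ and $v\to V(h)$, in that order. ∎

As an example, suppose the selected bits contain ones with upper frequency at most $p\in(0,1)$. In a word with a fraction $\pi$ of ones, $\max_{k\ge j}\bar u_k\le\min\{1,\pi m/j\}$, and the average of this over $j$ is at most $\pi\ln(e/\pi)$. Maximising over $\pi$ shows that $h(b,r)=r-b\ln(1/p)$ has $V(h)\le p$. Therefore

$$\limsup_{N\to\infty}\frac1N\sum_{i\le N}q_{n_i}\le p\ln\frac ep.\tag{7}$$

## 4 $\mathbf M_{norm}$ Fails to Do Better

We now show that the factor 2 and the value $V(h)$ are exact. Recall that $\mathbf M$ is arbitrary, so no choice of universal machine avoids the following theorem.

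**Theorem 12.**

1. *Let $h:\mathcal B\times[0,1]\to\mathbb R$ be continuous and let $v<V(h)$. There are a sequence $\omega$ and a recursive set selecting infinitely many of its positions $n_1<n_2<\cdots$ such that*
$$\liminf_{N\to\infty}\frac1N\sum_{i=1}^Nh(\omega_{n_i},q_{n_i})>v.$$
2. *Let $\ell$ be the logarithmic loss, or a finite continuous proper loss with $\ell(0,0)=\ell(1,1)=0$ that is not identically zero. For every $\lambda<2$ there are a total rule $f$ and a sequence $\omega$ such that $|I_n|\to\infty$, the ratio $L_n^f/|I_n|$ has a positive finite limit, and*
$$\liminf_{n\to\infty}L_n^{\mathbf M}/L_n^f>\lambda.$$

Both parts follow from the next lemma, which says that every scoring of a word allowed by Definition 5 actually occurs.

**Lemma 13.** *Let $u\in\mathcal B^m$, let $\tau(j)\in\{j,\dots,m\}$ for each $j\le m$, and let $\zeta>0$. There are a sequence $\omega$, a recursive set $S$ selecting infinitely many of its positions $n_1<n_2<\cdots$, and indices $j_1,j_2,\ldots\in\{1,\dots,m\}$ such that*

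- *(a) $\omega_{n_i}=u_{j_i}$ for all $i$;*
- *(b) $|q_{n_i}-\bar u_{\tau(j_i)}|\le\zeta$ for all $i$;*
- *(c) every $j\in\{1,\dots,m\}$ has limiting frequency $1/m$ in $j_1,j_2,\dots$.*

The idea is to release mass onto the two possible labels in the order given by $u$, and to make $\mathbf M$ follow. If $\mathbf M$ falls behind, we continue at a string where its share of our mass is smaller. If it runs ahead on one label, we move our reserve to the other, with the same effect. Universality bounds the share from below, so this happens only finitely often along the final sequence.

The use of a reserve as a threat comes from the games in [AK14, Bau14]. Following the first branch on which $\mathbf M$ stays below a threshold is the device of Hutter and Muchnik [HM07].

*Proof.* Fix a rational $\delta\in(0,\frac12]$ with $2\delta m\le\zeta$. Let $a_b^k$ be the number of occurrences of $b$ in $u_{1:k}$.

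**Construction.** A *block* is a string

$$[d,b,j]:=0^d1\,b\,0^j1\qquad(d\ge0,\ b\in\mathcal B,\ 0\le j\le m).$$

We call $d$ its *level* and $j$ its *index*. The blocks form a prefix-free set, so a concatenation of blocks has a unique parsing.

We enumerate certain concatenations of blocks, called *tokens*. Each token $x$ receives a rational weight $w(x)\ge0$ when it is created. Initially the only token is $\epsilon$, with weight one.

A *call* $(x,d)$ is a process run on a token $x$ at a level $d$. Its *target* is $\theta=(1-\delta)^dw(x)$. A token is *free* until it is called, and only free tokens will be called. The call $(x,d)$ makes subcalls one at a time, waiting for each to end. Its plan consists of rounds $k=1,\dots,m$:

1. *Load.* Create the token $x[d,u_k,k]$ with weight $w(x)/m$, and call it at level $d+1$. When that call ends, let $F_k$ be the set of free tokens extending $x[d,u_k,k]$.
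2. *Visit.* For each $j$ with $\tau(j)=k$ and each $y\in F_j$, call $y$ at level $d$.

A call that exhausts its plan idles. At stage $t$, two events can override the plan:

- *Success.* This applies if $\mathbf M_t(x)>\theta$. The call ends, as do all active calls nested within it.
- *Switch.* This applies if a visit of round $k$ is active and $\mathbf M_t(x0^d1b)>(a_b^k/m+\delta)\theta$ for some $b$. Take the least such $b$. All active calls nested within the call end, and it abandons its plan. It creates the token $x[d,\neg b,0]$ with weight $(1-k/m)w(x)$, calls it at level $d+1$, and afterwards idles.

A call that ends for any reason without having switched creates one last token, $x[d,0,0]$. This token carries the part of $w(x)$ that has not been loaded.

We start with the call $(\epsilon,0)$. The active calls always form a finite stack. At stage $t$, if an event applies to some active call, then the outermost such call handles it, with success taking precedence. Otherwise the innermost call starts its next subcall, if it has one. The construction is effective.

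The tokens form a tree under the prefix order. The children of a token $x$ have total weight at most $w(x)$, with equality once the call on $x$ has ended. At the moment that call ends, all calls on descendants of $x$ have ended too. The free tokens extending $x$ are then the leaves of a finite subtree, so they are prefix-free and have total weight $w(x)$. In particular, each $F_k$ has weight $w(x)/m$. Its members stay free until they are visited, because the intervening subcalls work on incomparable strings.

Any prefix-free set of tokens has weight at most one. So Lemma 2 gives an $r>0$ such that

$$\mathbf M(x)\ge r\,w(x)\quad\text{for all tokens }x.\tag{8}$$

**Permanent calls.** A call is *permanent* if it never ends. The initial call is permanent, since $\mathbf M(\epsilon)\le1$. After a permanent call has started, no enclosing call handles an event, because that would end it. So it handles its own events as soon as they apply. Hence a permanent call $(x,d)$ satisfies

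$$0<\mathbf M(x)\le\theta=(1-\delta)^dw(x).\tag{9}$$

Moreover, any of its subcalls that ends does so by its own success, except for a visit interrupted by a switch.

We claim that every permanent call $(x,d)$ has a permanent subcall. Suppose it has none. There are two cases.

If it never switches, then it completes its plan and all its visits succeed. The set $F_1\cup\dots\cup F_m$ is prefix-free and has weight $w(x)$. Each member $y$ extends $x$ and satisfies $\mathbf M(y)>(1-\delta)^dw(y)$. So $\mathbf M(x)>\theta$, contradicting (9).

If it switches in round $k$ on the bit $b$, put $a=a_b^k/m$. Then $\mathbf M(x0^d1b)>(a+\delta)\theta$. The loaded tokens with label $\neg b$, together with the switch token, are prefix-free and have weight $(1-a)w(x)$. All their calls succeed at level $d+1$. Therefore

$$\mathbf M(x)>(a+\delta)\theta+(1-\delta)(1-a)\theta\ge\theta,$$

again contradicting (9). This proves the claim.

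The permanent calls thus form an infinite chain with nondecreasing levels. By (8) and (9), these levels satisfy $(1-\delta)^d\ge r$. So they are eventually constant, and from now on $d$ denotes their final value. Let $(x^1,d),(x^2,d),\dots$ be the permanent calls at that level, and let $\omega$ be the limit of the strings $x^i$.

**Proof of (a).** Loads and switches raise the level. So $(x^{i+1},d)$ is a visit by $(x^i,d)$ to a member of some $F_{j_i}$, made in round $\tau(j_i)$. Hence

$$x^{i+1}=x^i\,[d,u_{j_i},j_i]\,z^i,$$

where $z^i$ was produced within a load and consists of blocks of level greater than $d$. Let

$$S:=\{x^1z\,0^d1:\ z\text{ is a possibly empty concatenation of blocks}\}.$$

This set is recursive. By unique parsing, the prefixes of $\omega$ in $S$ are exactly the strings $x^i0^d1$. The next bit is $u_{j_i}$, which proves (a).

**Proof of (b).** Fix $i$. Let $k=\tau(j_i)$, let $\theta$ be the target of $(x^i,d)$, and put $A_b:=m\,\mathbf M(x^i0^d1b)/\theta$. The first $k$ loads succeeded, and no switch applies during the permanent visit. So

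$$(1-\delta)a_b^k\le A_b\le a_b^k+\delta m\qquad(b\in\mathcal B).$$

In particular, $|A_b-a_b^k|\le\delta m$ and $A_0+A_1\ge k/2$. Therefore

$$|q_{n_i}-\bar u_k|=\frac{|A_1a_0^k-A_0a_1^k|}{k(A_0+A_1)}\le\frac{\delta mk}{k^2/2}\le\zeta.$$

**Proof of (c).** Fix $j^*\in\{1,\dots,m\}$ and a rational $\eta$ with $|\eta|\le\frac12$. Put $\mu_0=0$ and

$$\mu_j=1+\eta\big(\mathbf 1[j=j^*]-1/m\big)\qquad(1\le j\le m).$$

For a token $x=x^1z$, let $\phi(x)$ be $w(x)$ times the product of $\mu_j$ over the indices $j$ of the level-$d$ blocks in $z$. Let $\phi$ vanish on all other strings. Then $\phi$ is enumerable.

The values of $\phi$ on the children of a token $x\sqsupseteq x^1$ sum to at most $\phi(x)$. For a call at level $d$ this holds because $\mu_0=0$ and $\frac1m\sum_{j\ge1}\mu_j=1$. For other levels it follows from the same property of $w$. So Lemma 2 applies, and with (9) it gives a constant $C'$ such that for all $N$,

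$$w(x^{N+1})\prod_{i\le N}\mu_{j_i}=\phi(x^{N+1})\le C'\,\mathbf M(x^{N+1})\le C'\,w(x^{N+1}).$$

The weight is positive by (9), so the product is at most $C'$. Let $\pi_N$ be the frequency of $j^*$ among $j_1,\dots,j_N$. By (3),

$$\limsup_{N\to\infty}\eta\,(\pi_N-1/m)\le\eta^2.$$

Letting $\eta\to0$ from both sides shows that $\pi_N\to1/m$. ∎

*Proof of Theorem 12.* For part 1, choose $u$ and $\tau$ with $\frac1m\sum_jh(u_j,\bar u_{\tau(j)})>v$. Apply Lemma 13 with $\zeta$ small, and use the continuity of $h$.

For part 2, the monotonicity in Lemma 8 shows that $\ell(1,0)>0$ or $\ell(0,1)>0$. Lemma 13 is symmetric in the two letters, so we may assume the former. Put

$$H(p):=B(1-p,p)=p\,\ell(1,p)+(1-p)\ell(0,p).$$

Then $p\,\ell(1,p)/H(p)\to1$ as $p\downarrow0$. For the logarithmic loss this is a direct calculation. For a finite loss it follows from continuity and $p\,\ell(1,p)\le H(p)\le p\,\ell(1,0)$. Fix a rational $p\in(0,1)$ with $H(p)>0$ and

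$$H(p)+p\,\ell(1,p)>\lambda H(p).\tag{10}$$

Take $m$ large with $a=pm$ an integer, and let $u=1^a0^{m-a}$. Put $\tau(j)=m$ for $j\le a$, and $\tau(j)=j$ for $j>a$. Properness gives $\ell(0,\frac a{a+s})\ge B(s+1,a)-B(s,a)$. Hence

$$\sum_{j=1}^m\ell(u_j,\bar u_{\tau(j)})=a\,\ell(1,p)+\sum_{s=1}^{m-a}\ell\Big(0,\frac a{a+s}\Big)\ge a\,\ell(1,p)+mH(p)-B(1,a).$$

The term $B(1,a)$ is at most $\ell(0,1)$ for a finite loss, and at most $1+\ln(a+1)$ for the logarithmic loss. By (10), the sum exceeds $\lambda mH(p)$ once $m$ is large.

Apply Lemma 13 to this $u$ and $\tau$. Let $f$ forecast $p$ on $S$ and abstain elsewhere. By (a) and (c), $L_n^f/|I_n|\to H(p)$. The loss is finite and continuous at each point $(u_j,\bar u_{\tau(j)})$. So for small $\zeta$, properties (a)–(c) give $\liminf L_n^{\mathbf M}/|I_n|>\lambda H(p)$. ∎

For rational $p$, the same words with $\tau(j)=j$ show that (7) is sharp. For the zero-one loss, the factor 2 is forced by the usual argument against deterministic predictors [LW94]. Choose each bit so that $\mathbf M_{norm}$ makes a mistake. One of the two constant rules then errs on at most half of the first $n$ bits, for infinitely many $n$.

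The charge $D_n$ for failing to halt is also necessary. Let $\omega$ be the binary expansion of Chaitin's number $\Omega$, which is enumerable and Martin-Löf random. Let $f(x)=1$ if $0.x1<\Omega$, and leave $f(x)$ undefined otherwise. This rule halts exactly before the ones of $\omega$, so it is never wrong. By the Levin–Schnorr theorem, $\mathbf M(\omega_{<n})=O(2^{-n})$, while $\mathbf M(x)\ge c\,2^{-|x|}$ for some $c>0$ and all $x$. So $\mathbf M_{norm}(0|\omega_{<n})$ is bounded away from zero. This answers the third open question of [LHG11] in the negative.

## 5 Discussion

**Summary.** Theorems 6 and 9 extend the prediction of selected bits from flawless patterns to arbitrary sequences. The price is a factor of 2 in the loss, and Theorem 12 shows that every universal semimeasure pays it. Theorems 11 and 12 together identify $V(h)$ as the exact worst-case average of any continuous score $h$, taken over all recursive selections and all sequences.

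**Consequences.** Theorem 6 also gives a guarantee for stochastic patterns, the subject of the first open question of [LHG11]. Let $f$ be a total rule. Let $\mu$ be any measure, computable or not, with $\mu(1|x)=f(x)$ whenever $f(x)\ne\bot$ and $\mu(x)>0$. Write $p_k=f(\omega_{<k})$. Taking expectations of the square loss gives

$$\mathbb E_\mu\sum_{k\in I_n}(q_k-p_k)^2\le(1+\delta)\,\mathbb E_\mu\sum_{k\in I_n}p_k(1-p_k)+\frac{10}\delta\big(K(f)+K(\delta)+c\big).$$

So the estimation error is essentially at most the variance of the labels, however the inputs are chosen. This bound does not assert convergence when the total variance is infinite.

**Open Questions.**

1. The selection in Theorem 12 depends on $\mathbf M$ and on the required accuracy. What is the best factor for a fixed selection, such as the even positions, and does it depend on the machine?
2. Can the term $\ln\ln\ln N$ be removed from Theorem 9?
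3. Lemma 8 uses the binary alphabet. Which proper losses retain the factor 2 on larger alphabets?

## A Table of Notation

| Symbol | Description |
|---|---|
| $\mathbf M$, $\mathbf M_t$ | A universal enumerable semimeasure and its approximation at stage $t$ |
| $q_n$ | The forecast $\mathbf M_{norm}(1\mid\omega_{<n})$ |
| $p[b]$ | The probability that the forecast $p$ gives to the bit $b$ |
| $K$ | Prefix complexity |
| $f$, $\bot$ | A rule and its symbol for abstention |
| $S$ | A recursive set of strings after which the next bit is selected |
| $I_n$ | The positions up to $n$ at which $f$ forecasts |
| $D_n$ | The number of positions up to $n$ at which $f$ does not halt |
| $\ell$, $B(a_0,a_1)$ | A loss, and the least loss of a constant forecast on $a_0$ zeros and $a_1$ ones |
| $L_n^{\mathbf M}$, $L_n^f$ | The cumulative losses of $\mathbf M_{norm}$ and of $f$ |
| $\bar u_k$ | The frequency of ones in $u_{1:k}$ |
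| $V(h)$ | The value of the score $h$ |
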